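# Best-effort networks: stability thresholds under time-varying traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fayolle, de La Fortelle, Lasgouttes, Massoulié and Roberts proved that a best-effort network is ergodic under the min and max-min policies when all link loads are below one. We determine how much of this result survives when the Poisson arrival rates vary in time. Document sizes remain exponential, and every link has load at most $\rho$ at every instant. If mean document sizes differ by a factor of at most $R$, the worst-case stability threshold over all finite networks is exactly $e/(e+\ln R)$, for both policies. If mean sizes are unrestricted and routes have at most $L$ links, the worst-case threshold of the min policy is $(1+o(1))/(e\ln L)$ as $L\to\infty$. That of max-min fairness lies between $(1-o(1))/(e\ln L)$ and $(1+o(1))/\ln L$. Finally, for each $\rho>6-4\sqrt2\approx0.343$, a star-shaped network with enough branches and suitable document classes is unstable under the min policy.

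**Keywords:** best-effort service, min policy, max-min fairness, time-varying traffic, stability, star-shaped network.

## I. Introduction

Suppose that a provider has dimensioned a network so that no link is ever offered more than a fraction $\rho$ of its capacity. The provider does not control which users are active, or whether they are fetching short pages or long files. One would like to know for which $\rho$ fair bandwidth sharing is then guaranteed to keep the number of ongoing transfers under control.

For constant arrival rates, in the flow-level model of Massoulié and Roberts [2], any $\rho<1$ will do. This was shown for max-min fairness by de Veciana et al. [3] and for $\alpha$-fair policies by Bonald and Massoulié [4]. Fayolle et al. [1] obtained it for their "min" policy, which is slower than max-min fairness and was studied further in [7], [8]. The max-min result has since been extended to renewal arrivals and sizes with $2+\delta$ moments by Bramson [5], and to bursty arrivals by Ye et al. [6]. In all these works each route has a prescribed average rate.

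Constraining only the link loads is the viewpoint of adversarial queueing theory [9]. The closest result known to us is due to Andrews and Zhang [10], who showed that generalized processor sharing can be unstable when sessions are temporary. In their model packets queue at successive nodes, whereas here a transfer uses all its links at once. Equal sharing has also been studied through competitive analysis, on one server [11], [12] and in networks [13]. We know of no earlier determination of the thresholds considered here.

Two observations in [1] motivate this work. One is that the elementary Lyapunov proof given there should lend itself to more complicated situations. That Lyapunov function depends on the arrival rates. We show that, when the rates vary, the conclusion extends to all networks up to an explicit load, and fails beyond it. Two mean sizes in the ratio $2:1$ already reduce this load from $1$ to $4/5$.

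The other observation is that the route length $L$ appears to cost only a factor of order $\log L$ in transfer time. We show that, under worst-case varying traffic, it costs a factor of order $\log L$ in *usable capacity*.

Section II describes the model and gives one criterion for stability and one for instability. Section III establishes the exact threshold in terms of document sizes. Section IV treats routes of bounded length, including the star-shaped network. Section V contains numerical values and two remarks.

## II. Best-effort networks with varying traffic

### A. The model

A network has $N$ links, with capacities $C_\ell>0$, and a finite set $\mathcal R$ of routes. Route $r$ has a mean document size $\sigma_r$ and a nonempty set of links, also written $r$. Several routes may use the same links, in which case they represent different document classes.

The state $x=(x_r)$ counts the ongoing transfers, and $|x|=\sum_r x_r$. The transitions are
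$$
x_r\to x_r+1\ \text{ at rate }\lambda_r(t),\qquad
x_r\to x_r-1\ \text{ at rate }x_r\zeta_r(x)/\sigma_r .
$$
The functions $\lambda_r\ge0$ are deterministic and measurable. The traffic has *load at most $\rho$* if
$$
\sum_{r\ni\ell}\lambda_r(t)\sigma_r\le\rho C_\ell\qquad\text{for all }\ell\text{ and }t. \tag{1}
$$
Every policy $\zeta$ is assumed to satisfy the capacity constraints $\sum_{r\ni\ell}x_r\zeta_r\le C_\ell$. The total jump rate is therefore bounded. Put
$$
Y_\ell=\frac1{C_\ell}\sum_{r\ni\ell}x_r,\qquad K_r=\max_{\ell\in r}Y_\ell,\qquad M=\max_\ell Y_\ell .
$$
The *min policy* is $\zeta_r=1/K_r$. We call a policy *fair* if $\zeta_r\ge1/K_r$ whenever $x_r>0$. Max-min fairness is fair in this sense, because each transfer has the largest rate on some saturated link of its route (see the proof of [1, Theorem 1]).

Under a given policy, a network is called

- *stable at load $\rho$* if, for each initial state, $\mathbb E|x(t)|$ is bounded uniformly over $t$ and over all traffic satisfying (1);
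- *unstable at load $\rho$* if, for some traffic satisfying (1), the process started empty has $\liminf_{t\to\infty}|x(t)|/t>0$ with positive probability.

The two properties exclude each other.

### B. A criterion for stability

For a smooth function $\Phi$, write
$$
D\Phi(x)=\sum_r\frac{\partial_r\Phi(x)}{\sigma_r}\,(\lambda_r\sigma_r-x_r\zeta_r).
$$

**Lemma 1.** *Let $\Phi$ be a homogeneous polynomial of degree $k+1$, positive on $\mathbb R_+^{\mathcal R}\setminus\{0\}$. Suppose that, for some $c>0$, we have $D\Phi(x)\le-c|x|^k$ for all nonzero states and all rates satisfying (1). Then the network is stable at load $\rho$.*

*Proof.* The function $V=\Phi^{1/(k+1)}$ is comparable to $|x|$. By homogeneity its gradient is bounded and its Hessian is $O(1/|x|)$. Hence the generator $\mathcal A_t$ satisfies
$$
\mathcal A_tV=DV+O(1/|x|)\le-c_1<0
$$
outside a finite set. The jump rates and the increments of $V$ are bounded, so for small $\theta>0$,
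$$
\mathcal A_te^{\theta V}\le e^{\theta V}\bigl(\theta\mathcal A_tV+O(\theta^2)\bigr)\le-c_2e^{\theta V}+c_3 .
$$
The positive constants do not depend on the traffic. Dynkin's formula now bounds $\mathbb Ee^{\theta V(x(t))}$ uniformly. ∎

### C. A criterion for instability

In this subsection all capacities equal one. A *profile of load $\rho$* consists of measurable functions $a_r(v)\ge0$ and $\phi_r(v)$ on $\mathbb R$, with a common period, such that $\sum_{r\ni\ell}a_r\le\rho$ for every $\ell$ and each $\phi_r$ lies between two positive constants. Its *response* is the periodic solution of
$$
\sigma_r\xi_r'=a_r-\xi_r/\phi_r, \tag{2}
$$
namely
$$
\xi_r(v)=\frac1{\sigma_r}\int_0^\infty a_r(v-u)\exp\Bigl(-\frac1{\sigma_r}\int_{v-u}^v\frac{dw}{\phi_r(w)}\Bigr)du. \tag{3}
$$
This is the mean number of transfers when the offered load is $a_r$ and the speed $1/\phi_r$ is imposed from outside. It is nondecreasing in $\phi_r$. Put $\Xi_\ell=\sum_{r\ni\ell}\xi_r$.

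We call the profile

- a *local pump* if, for some $\gamma>1$, $\max_{\ell\in r}\Xi_\ell(v)\ge\gamma\phi_r(v)$ for all $r$ and $v$;
- a *global pump* if all the $\phi_r$ equal one function $\phi$ and, for some $\gamma>1$, $\max_\ell\Xi_\ell(v)\ge\gamma\phi(v)$ for all $v$.

In both cases, the congestion produced exceeds the congestion assumed.

**Lemma 2.** *(a) A network with a local pump of load $\rho$ is unstable at load $\rho$ under the min policy.*

*(b) Suppose that a network of $n$ isolated links, in which every route has a single link, has a global pump of load $\rho$. Then for each integer $q\ge1$ there is a network with unit capacities, the same mean sizes and routes of $n+q-1$ links, which is unstable at load $\rho\,(1+(n-1)/q)$ under every fair policy.*

*Proof.* *The network in (b).* The links are the cells of an $n\times q$ grid. Replace each route $r$ of isolated link $i$ by $q$ routes $(r,j)$, each with mean size $\sigma_r$ and offered load $a_r/q$. Route $(r,j)$ crosses all of row $i$ and all of column $j$. We say that it *belongs* to this row and this column.

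Each cell has load at most $\rho+(n-1)\rho/q$. The response of $(r,j)$ is $\xi_r/q$, and each cell of row $i$ is crossed by all routes belonging to that row. The grid therefore has a global pump. In case (b), $\mathcal R$ now denotes the routes of the grid.

*Slowing the profile down.* Let $\xi_r^\kappa$ be given by (3) with an extra factor $e^{-u/\kappa}$ in the integrand. As $\kappa\to\infty$ it converges uniformly to $\xi_r$. Fix $\kappa$ so that the pump inequality holds for $\xi^\kappa$, with a smaller $\gamma>1$. Set $\lambda_r(t)=0$ for $t<1$, and for $t\ge1$ define
$$
\lambda_r(t)=\frac{a_r(\kappa\ln t)}{\sigma_r},\qquad
m_r(t)=\frac t\kappa\,\xi_r^\kappa(\kappa\ln t),\qquad
\bar z_r(t)=\frac{\kappa}{t\,\phi_r(\kappa\ln t)} .
$$
Since $(\xi_r^\kappa)'=(a_r-\xi_r^\kappa/\phi_r)/\sigma_r-\xi_r^\kappa/\kappa$, we have
$$
\dot m_r=\lambda_r-\bar z_rm_r/\sigma_r. \tag{4}
$$

*Fluctuations.* Take $t_0$ large. With positive probability, the process started empty has $x_r(t_0)=\lceil m_r(t_0)\rceil$ for all $r$. Condition on this event. The processes
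$$
\eta_r(t)=x_r(t)-m_r(t_0)-\int_{t_0}^t(\lambda_r-x_r\zeta_r/\sigma_r)\,ds
$$
are martingales with $\mathbb E\eta_r(t)^2=O(t)$. Doob's inequality, applied on each interval $[2^jt_0,2^{j+1}t_0]$, shows that with probability $1-O(t_0^{-1/3})$,
$$
|\eta_r(t)|\le t^{2/3}\qquad\text{for all }r\text{ and all }t\ge t_0. \tag{5}
$$
We work on this event.

We shall use the following comparison. Let $z\ge0$ be bounded and measurable, and let $\mu$ solve $\dot\mu=\lambda_r-z\mu/\sigma_r$ with $\mu(t_0)=m_r(t_0)$. Then
$$
\begin{aligned}
x_r\zeta_r\le x_rz\ \text{ on }[t_0,t)\quad&\Longrightarrow\quad x_r(t)\ge\mu(t)-2t^{2/3},\\
x_r\zeta_r\ge x_rz\ \text{ on }[t_0,t)\quad&\Longrightarrow\quad x_r(t)\le\mu(t)+2t^{2/3}.
\end{aligned} \tag{6}
$$
Indeed, $\varepsilon=x_r-\eta_r-\mu$ is absolutely continuous and vanishes at $t_0$. In the first case, $\sigma_r\dot\varepsilon\ge-z(\varepsilon+\eta_r)$. By (5), this is nonnegative at any time before $t$ at which $\varepsilon\le-t^{2/3}$. Thus $\varepsilon(t)\ge-t^{2/3}$. The second case is symmetric.

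For a constant $A$ to be chosen, let
$$
\tau=\inf\{t\ge t_0:\ x_r(t)<m_r(t)-At^{2/3}\text{ for some }r\}.
$$
The quantities $1/\bar z_r$ are of order $t$. Hence, if $t_0$ is large enough in terms of $A$, the pump inequality gives on $[t_0,\tau)$
$$
K_r\ge1/\bar z_r\ \text{ in case (a)},\qquad M\ge1/\bar z\ \text{ in case (b)}, \tag{7}
$$
where $\bar z$ is the common value of the $\bar z_r$. Linear growth follows once we show that $\tau=\infty$. Suppose that $\tau$ is finite.

*Case (a).* Take $A=3$. By (7), $\zeta_r\le\bar z_r$ before $\tau$. By (4) and (6), $x_r(\tau)\ge m_r(\tau)-2\tau^{2/3}$ for all $r$. As the paths are right-continuous, this contradicts the definition of $\tau$.

*Case (b).* Put $z=1/M$, so that $z\le\bar z$ before $\tau$. Let $\mu_r$ solve $\dot\mu_r=\lambda_r-z\mu_r/\sigma_r$ with $\mu_r(t_0)=m_r(t_0)$. Then $\mu_r\ge m_r$, and the $q$ copies of an original route have the same $\mu_r$. Fairness gives $\zeta_r\ge z$ on occupied routes, so by (6),
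$$
x_r\le\mu_r+2t^{2/3}\qquad\text{on }[t_0,\tau]. \tag{8}
$$

At a given time, let $(i,j^*)$ be a cell carrying $M$ transfers. Each has rate at least $1/M$, hence exactly $z$. Let $X$ count the transfers belonging to row $i$, and let $X_j$ count those belonging to column $j$ and to another row. Then $M=X+X_{j^*}$.

The capacity constraint of cell $(i,j)$ leaves at most $1-zX=zX_{j^*}$ to the transfers counted by $X_j$. Summing over $j$, and using (8) and the symmetry of $\mu$, we obtain
$$
\sum_rx_r\zeta_r\le z(X+qX_{j^*})\le z\sum_r(\mu_r+2t^{2/3}).
$$
The function $\Delta=\sum_r\sigma_r(\mu_r-x_r+\eta_r)$ vanishes at $t_0$ and satisfies
$$
\dot\Delta=\sum_rx_r\zeta_r-z\sum_r\mu_r\le2|\mathcal R|\,\bar z\,t^{2/3}=O(t^{-1/3}).
$$
So $\Delta$ is at most a constant times $t^{2/3}$. By (5) and (8), its term of index $r$ is at least $-3\sigma_rt^{2/3}$. Each term is therefore also bounded above by a constant times $t^{2/3}$, and
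$$
x_r\ge\mu_r-A_0t^{2/3}\ge m_r-A_0t^{2/3}\qquad\text{on }[t_0,\tau],
$$
with $A_0$ independent of $A$ and $t_0$. The choice $A=A_0+1$ gives the same contradiction as before. ∎

The traffic used in this proof is fixed in advance and does not observe the state. It repeats one pattern on ever longer time scales.

## III. Stability conditions

For a finite nonempty set $\Sigma$ of mean sizes, define
$$
g(u)=\max_{\sigma\in\Sigma}\frac1\sigma e^{-u/\sigma},\qquad S=\int_0^\infty g(u)\,du .
$$

**Theorem 1.**

*(i) If $\rho S<1$, every network with mean sizes in $\Sigma$ is stable at load $\rho$ under every fair policy.*

*(ii) If $\rho S>1$, some network with unit capacities and mean sizes in $\Sigma$ is unstable at load $\rho$ under every fair policy.*

We have $S=1$ exactly when $\Sigma$ has one element. Only in that case does the condition $\rho<1$ of [1], [3] extend to all networks with varying traffic.

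The maximum of $\sigma^{-1}e^{-u/\sigma}$ over the whole interval $\sigma\in[1,R]$ equals $e^{-u}$ for $u\le1$, $1/(eu)$ for $1\le u\le R$, and $R^{-1}e^{-u/R}$ for $u\ge R$. Its integral is $1+e^{-1}\ln R$. By monotone convergence, this is the supremum of $S$ over finite $\Sigma\subset[1,R]$. Since $S$ is unchanged when all sizes are multiplied by a constant, we obtain the following.

**Corollary.** *Consider the networks whose mean sizes differ by a factor of at most $R$. Under the min or the max-min policy, all are stable at load $\rho$ if $\rho<e/(e+\ln R)$, and some are unstable at load $\rho$ if $\rho>e/(e+\ln R)$.*

The Lyapunov function below compares the distribution of residual sizes with a reference curve, in the spirit of [5]. The construction borrows a device from lower bounds for Round Robin [11], [12]: documents of decreasing sizes are released so that many are present together. Here each such peak slows the whole network while later peaks are being prepared.

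*Proof of Theorem 1.* Let $\sigma_*=\min\Sigma$, and put
$$
f_r(u)=\frac{e^{-u/\sigma_r}}{\sigma_r},\qquad Z_\ell(u)=\frac1{C_\ell}\sum_{r\ni\ell}x_re^{-u/\sigma_r}.
$$
Then $Z_\ell(0)=Y_\ell$ and
$$
\sum_{r\ni\ell}x_rf_r=-C_\ell Z_\ell'. \tag{9}
$$

*Sufficient condition.* Let $G(u)=\int_u^\infty g$ and $h_\ell=Z_\ell/G$. Since $G(u)\ge e^{-u/\sigma_r}$, we have $0\le h_\ell\le Y_\ell$. For an integer $k\ge1$, define
$$
\Phi=\frac1{k+1}\sum_\ell\int_0^\infty h_\ell^{k+1}G\,du,\qquad
I_j=\sum_\ell\int_0^\infty h_\ell^{\,j}g\,du .
$$
Then $\partial_r\Phi/\sigma_r=\sum_{\ell\in r}C_\ell^{-1}\int h_\ell^kf_r\,du$. Using (1), (9), $f_r\le g$ and $\zeta_r\ge1/M$, we get
$$
D\Phi\le\rho I_k+\frac1M\sum_\ell\int_0^\infty h_\ell^kZ_\ell'\,du .
$$
Now $Z_\ell'=h_\ell'G-h_\ell g$, and integration by parts gives
$$
\int_0^\infty h_\ell^kZ_\ell'\,du=-\frac{S\,h_\ell(0)^{k+1}}{k+1}-\frac k{k+1}\int_0^\infty h_\ell^{k+1}g\,du .
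$$
Hence
$$
D\Phi\le\rho I_k-\frac{k}{(k+1)M}\,I_{k+1}.
$$

Hölder's inequality gives $I_{k+1}\ge I_k(I_k/I_0)^{1/k}$, where $I_0=NS$. On a link with $Y_\ell=M$, we have $h_\ell(u)\ge Me^{-\delta/\sigma_*}/S$ for $u\le\delta$. Thus, for any $\delta>0$,
$$
I_k\ge\bigl(Me^{-\delta/\sigma_*}/S\bigr)^k\int_0^\delta g. \tag{10}
$$
It follows that
$$
D\Phi\le I_k\left[\rho-\frac k{k+1}\,\frac{e^{-\delta/\sigma_*}}S\Bigl(\frac1{NS}\int_0^\delta g\Bigr)^{1/k}\right].
$$
When $\rho S<1$, the bracket is made negative by choosing first $\delta$ small and then $k$ large. By (10), $I_k$ is at least a constant times $|x|^k$, and Lemma 1 applies.

*Necessary condition.* Assume $\rho S>1$. Choose $\delta>0$ and then $n$ so that
$$
\gamma:=\rho\,e^{-\delta/\sigma_*}\int_0^{n\delta}g>1 .
$$
Take $n$ isolated links, each with one route for every $\sigma\in\Sigma$, and let $\phi\equiv1$. Let $s(u)\in\Sigma$ attain the maximum defining $g(u)$.

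Give link $i$ the *deadlines* $(i+n\mathbb Z)\delta$. At a time $u\in(0,n\delta]$ before its next deadline, this link is offered load $\rho$ on its route of mean size $s(u)$, and nothing on its other routes.

Every $v$ lies in $[v_0,v_0+\delta)$ for a deadline $v_0$ of some link $i$. Keeping in (3) only the arrivals in $[v_0-n\delta,v_0)$, we find
$$
\Xi_i(v)\ge\rho\int_0^{n\delta}\frac{e^{-(u+\delta)/s(u)}}{s(u)}\,du\ge\gamma .
$$
This is a global pump. To conclude, carry out the construction at a slightly smaller load, still above $1/S$, and apply Lemma 2(b) with $q$ large. ∎

## IV. Analysis of networks with bounded route length

We now bound the route length and leave the mean sizes unrestricted.

The *layered network* has $L$ layers of $n$ links of unit capacity. A *path* consists of one link from each layer. Each path $p$ carries $n$ routes $(p,i)$, with mean sizes $\sigma_1,\dots,\sigma_n$. For $L=2$ this is the symmetrical star-shaped network of [1], with $n$ branches and $n$ document classes. For $L=1$ it consists of isolated links.

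For $L\ge2$, define
$$
\underline\rho_L=\sup_{k\in\{2,3,\dots\}}\frac1{k\,(kL)^{1/(k-1)}},\qquad
\bar\rho_L=\max_{\alpha>0}\ \alpha\prod_{j=1}^L\frac j{j+\alpha}.
$$

**Theorem 2.** *Let $L\ge2$.*

*(i) If $\rho<\underline\rho_L$, every network whose routes have at most $L$ links is stable at load $\rho$ under every fair policy.*

*(ii) If $\rho>\bar\rho_L$, then for suitable $n$ and $\sigma_1,\dots,\sigma_n$ the layered network is unstable at load $\rho$ under the min policy.*

*(iii) As $L\to\infty$, both $\underline\rho_L$ and $\bar\rho_L$ equal $(1+o(1))/(e\ln L)$.*

*(iv) For each $\delta>0$ and all large $L$, some network with unit capacities and routes of $L$ links is unstable at load $(1+\delta)/\ln L$ under every fair policy.*

For the star-shaped network, the maximum is attained at $\alpha=\sqrt2$, and $\bar\rho_2=6-4\sqrt2$. The proof occupies the next three subsections.

### A. A sufficient condition

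We prove (i). With $f_r$ and $Z_\ell$ as in Section III, take
$$
\Phi=\frac1{k+1}\sum_\ell C_\ell\int_0^\infty Z_\ell^{k+1}\,du,\qquad F=\sum_\ell C_\ell Y_\ell^k .
$$
Let $\nu$ be the measure with density $x_rf_r(u)$ on the triples $(\ell,r,u)$ such that $\ell\in r$ and $u>0$. We have $\partial_r\Phi/\sigma_r=\sum_{\ell\in r}\int Z_\ell^kf_r\,du$. Since $Z_\ell\le Y_\ell$ and $\int f_r=1$, condition (1) and fairness give
$$
D\Phi\le\rho F-B,\qquad\text{where } B=\int\frac{Z_\ell(u)^k}{K_r}\,d\nu .
$$
By (9), $\int Z_\ell^{k-1}d\nu=F/k$. The bound on route length gives
$$
\int K_r^{k-1}d\nu\le L\sum_rx_rK_r^{k-1}\le L\sum_rx_r\sum_{\ell\in r}Y_\ell^{k-1}=LF .
$$
Applying Hölder's inequality to $Z_\ell^{k-1}=(Z_\ell^k/K_r)^{(k-1)/k}(K_r^{k-1})^{1/k}$, we obtain
$$
F/k\le B^{(k-1)/k}(LF)^{1/k}.
$$
Therefore
$$
D\Phi\le\Bigl(\rho-\frac1{k\,(kL)^{1/(k-1)}}\Bigr)F .
$$
If $\rho<\underline\rho_L$, the coefficient is negative for some $k$, and Lemma 1 applies. ∎

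### B. Fixed point inequalities

In the construction, the links of each layer are ranked, and the ranking changes over time. A link of rank $j$ is meant to carry at least $b_j$ transfers.

Let $J_i$ be the minimum of $L$ independent uniform variables on $\{1,\dots,i\}$. For a load $\rho_0$, we look for numbers $b_1\ge\dots\ge b_n>0$ such that
$$
b_j\le\rho_0\sum_{i=j}^n\frac{T_i}i\qquad(1\le j\le n), \tag{11}
$$
where
$$
1/T_i=\mathbb E[1/b_{J_i}]. \tag{12}
$$

**Lemma 3.** *If $L\ge2$ and $\rho_0>\bar\rho_L$, then (11)–(12) have such a solution for some $n$.*

The proof follows the usual pattern of oscillation criteria for delay equations [14].

*Proof.* Put $b_1=1$ and $b_{j+1}=b_j-\rho_0T_j/j$, for as long as the terms are positive. This is well defined because $T_j$ involves only $b_1,\dots,b_j$. If $b_{n+1}$ is the first nonpositive term, summation gives (11).

Suppose instead that all terms are positive, and set $\alpha_j=\rho_0T_j/b_j$. Then $b_{j+1}/b_j=1-\alpha_j/j$ and $T_j\ge b_j$, so $\rho_0\le\alpha_j<j$. Moreover,
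$$
\rho_0=\alpha_j\,\mathbb E\Bigl[\frac{b_j}{b_{J_j}}\Bigr],\qquad
\frac{b_j}{b_i}\le\exp\Bigl(-\sum_{s=i}^{j-1}\frac{\alpha_s}s\Bigr)\quad(i\le j). \tag{13}
$$

We first show that $\alpha=\liminf\alpha_j$ is finite. The positive sequence $\alpha_j/j^2$ tends to zero. Hence, for infinitely many $j$, we have $\alpha_s\ge\alpha_js^2/j^2$ for all $s\le j$. For such $j$, (13) gives
$$
b_j/b_i\le e^{-c(j-i)},\qquad\text{where } c=\frac{\alpha_j}{2j}<\frac12 .
$$
As $L\ge2$, the variable $J_j$ is at most the average of two of the uniform variables defining it. Thus
$$
\mathbb E\Bigl[\frac{b_j}{b_{J_j}}\Bigr]\le\Bigl(\frac1{j(1-e^{-c/2})}\Bigr)^2\le\Bigl(\frac4{jc}\Bigr)^2=\frac{64}{\alpha_j^2}.
$$
By (13), $\alpha_j\le64/\rho_0$ for these $j$. So $\rho_0\le\alpha<\infty$.

Now let $0<\beta<\alpha$. By (13), $b_j/b_i\le(i/j)^\beta$ for $j\ge i$ once $i$ is large enough, and $b_j/b_i\le1$ for all $j\ge i$. The ratio $J_j/j$ converges in law to the minimum $\omega$ of $L$ independent uniform variables on $[0,1]$. Passing to the limit in (13) along a subsequence with $\alpha_j\to\alpha$, we find
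$$
\rho_0\le\alpha\,\mathbb E\,\omega^\beta=\alpha\prod_{j=1}^L\frac j{j+\beta}.
$$
Letting $\beta\uparrow\alpha$ yields $\rho_0\le\bar\rho_L$, a contradiction. ∎

### C. Nested time scales

Write $H_n=1+\frac12+\dots+\frac1n$.

**Lemma 4.** *Let $\rho>\rho_0>0$.*

*(a) If $b_1\ge\dots\ge b_n>0$ satisfy (11)–(12), then for suitable mean sizes the layered network has a local pump of load $\rho$.*

*(b) If $\rho_0=1/H_n$, then for suitable mean sizes the layered network with $L=1$ has a global pump of load $\rho$.*

*Proof.* We treat the two cases together. In case (a), let $W(p)=p$ for each path $p$. In case (b), let $W(p)$ be the set of all links, and take $T_i=1$ and $b_j=\rho_0\sum_{i=j}^n1/i$. Then $b_1=1$ and (11) holds. In both cases define $\gamma>1$ by $\gamma^3=\rho/\rho_0$.

*The schedule.* For a large integer $Q$, put
$$
d_n=1,\qquad d_i=\frac{d_{i+1}}{Q^2i^L}\quad(i<n),\qquad \sigma_i=Qd_i .
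$$
An *$i$-slot* is an interval $[sd_i,(s+1)d_i)$ with $s\in\mathbb Z$. By convention, $\mathbb R$ is the only $(n+1)$-slot.

We define sets of links $U_i(v)$ and paths $P_i(v)$ for $i=n,\dots,1$, starting from the set $U_n$ of all links. The set $U_i$ has $i$ links in each layer and is constant on $(i+1)$-slots. List its $i^L$ paths in lexicographic order. On the $i$-slot of index $s$, let $P_i$ be path number $s\bmod i^L$, and put $U_{i-1}=U_i\setminus P_i$.

At each time, $P_1,\dots,P_n$ partition the links. We say that $\ell$ has *rank* $j(\ell,v)=j$ when $\ell\in P_j(v)$. Define
$$
a_{p,i}(v)=\rho\,\mathbf 1\{P_i(v)=p\},\qquad
\phi_p^*(v)=\max_{\ell\in W(p)}b_{j(\ell,v)} .
$$
Every link has load exactly $\rho$, and the schedule has period $n^L$.

Within an $(i+1)$-slot, the sequence $(P_i,\dots,P_1)$ has period $i^Ld_i$. It spends equal time in each ordered partition of $U_i$ into paths. At a uniform time in this period, the ranks in the different layers of $U_i$ are therefore independent uniform permutations of $\{1,\dots,i\}$. For $p\subset U_i$, the averages over this period are thus
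$$
\langle a_{p,i}\rangle=\rho\,i^{-L},\qquad\langle1/\phi_p^*\rangle=1/T_i. \tag{14}
$$
In case (b), the second equality holds because $\phi_p^*\equiv1$.

*Averaging.* Say that a property holds *mostly* if the set of times in one period $[0,n^L)$ at which it fails has measure tending to zero as $Q\to\infty$. We claim the following.

> Fix $\theta\in(0,1]$. Suppose that the functions $\phi_{p,i}$, which may depend on $Q$, have period $n^L$, take values in $[b_n,b_1]$ and mostly satisfy $\phi_{p,i}\ge\theta\phi_p^*$. Then mostly $\Xi_\ell\ge\gamma^2\theta b_{j(\ell,v)}$ for all $\ell$. Moreover, for large $Q$, $\Xi_\ell\ge\gamma^2\theta b_n$ at all times.

Let $\xi$ and $\xi^*$ be the responses of route $(p,i)$ to $\phi_{p,i}$ and to $\theta\phi_p^*$. Both are at most $\rho b_1$ and have derivative $O(1/\sigma_i)$.

Consider an $(i+1)$-slot with $p\subset U_i$. On this slot, the equation for $\xi^*$ has coefficients of period $i^Ld_i=O(\sigma_i/Q)$. Its solution with this period has derivative $O(1/\sigma_i)$, hence oscillation $O(1/Q)$. Integrating (2) over the period and using (14), we see that this solution equals
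$$
\theta\rho\,T_i\,i^{-L}+O(1/Q).
$$
For $i=n$, it is $\xi^*$ itself. For $i<n$, its difference from $\xi^*$ is bounded and decays exponentially at rate at least $1/(b_1\sigma_i)$. The difference is thus $o(1)$ after the first $\sqrt Q\,\sigma_i$ time units of the slot, whose length is $Qi^L\sigma_i$.

Next, let $\psi=(\xi^*-\xi)^+$. Subtracting the two equations (2) gives, almost everywhere,
$$
\sigma_i\psi'\le-\frac\psi{b_1}+\frac{\rho b_1}{b_n}\,\mathbf 1\{\phi_{p,i}<\theta\phi_p^*\}.
$$
Since $\psi$ is periodic, integration yields $\int_0^{n^L}\psi\to0$. Consequently, for every fixed $\delta>0$, we mostly have
$$
\xi_{p,i}(v)\ge\theta\rho\,T_i\,i^{-L}-\delta\qquad\text{whenever }p\subset U_i(v). \tag{15}
$$
For $i=n$, the oscillation of $\xi_{p,n}$ over a period is $O(1/Q)$. As $\delta$ is arbitrary, (15) with $i=n$ holds at all times when $Q$ is large.

A link of rank $j$ lies in $U_i$ for every $i\ge j$, and it is on $i^{L-1}$ paths of $U_i$. Summing (15) and using (11), we mostly have
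$$
\Xi_\ell\ge\theta\rho\sum_{i=j}^n\frac{T_i}i-|\mathcal R|\delta\ge\gamma^3\theta b_j-|\mathcal R|\delta .
$$
The terms with $i=n$ alone give $\Xi_\ell\ge\gamma^3\theta b_n-|\mathcal R|\delta$ at all times. Taking $\delta$ small proves the claim.

*Choice of the profile.* Given measurable functions $y_\ell$ of period $n^L$ with values in $[b_n,b_1]$, put $\phi_{p,i}=\max_{\ell\in W(p)}y_\ell$. Compute the response, and replace $y_\ell$ by
$$
\min\bigl\{b_1,\ \max\{b_n,\ \Xi_\ell/\gamma\}\bigr\}.
$$
This map is monotone. Its iterates from $y\equiv b_n$ increase to a limit, which is a fixed point by dominated convergence in (3). For each $Q$ we use this fixed point.

The hypothesis of the claim holds with $\theta=b_n/b_1$. If it holds for some $\theta$, then mostly $y_\ell\ge\min(1,\gamma\theta)\,b_{j(\ell,v)}$, so it also holds for $\min(1,\gamma\theta)$. After finitely many steps we reach $\theta=1$.

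For large $Q$ we then have $\Xi_\ell/\gamma\ge b_n$ at all times, and hence $y_\ell\le\Xi_\ell/\gamma$. Therefore
$$
\max_{\ell\in W(p)}\Xi_\ell(v)\ge\gamma\,\phi_{p,i}(v)\qquad\text{for all }p,\ i,\ v .
$$
This is the required pump inequality in both cases. ∎

*End of the proof of Theorem 2.* For (ii), choose $\rho_0\in(\bar\rho_L,\rho)$ and apply Lemmas 3, 4(a) and 2(a).

For (iii), the choice $k=\lceil\ln L\rceil+1$ gives $\underline\rho_L\ge(1-o(1))/(e\ln L)$. When $\alpha\le1$, Jensen's inequality gives
$$
\alpha\,\mathbb E\,\omega^\alpha\le\alpha(L+1)^{-\alpha}\le\frac1{e\ln(L+1)} .
$$
When $\alpha\ge1$,
$$
\alpha\,\mathbb E\,\omega^\alpha\le\prod_{j=2}^L\frac j{j+1}=\frac2{L+1}.
$$
Hence $\bar\rho_L\le1/(e\ln L)$ for large $L$. Parts (i) and (ii) imply $\underline\rho_L\le\bar\rho_L$, and (iii) follows.

For (iv), apply Lemmas 4(b) and 2(b) with $n=\lfloor L/\ln L\rfloor$ and $q=L-n+1$. This gives instability at every load above
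$$
\frac{1+(n-1)/q}{H_n}=\frac{1+o(1)}{\ln L}.\qquad∎
$$

## V. Numerical values and remarks

For $\Sigma=\{1,R\}$, direct integration gives $S=1+(1-1/R)R^{-1/(R-1)}$. The worst-case thresholds of Section III take the following values.

| Size ratio $R$ | $2$ | $10$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
| Two mean sizes, $1$ and $R$ | 0.800 | 0.589 | 0.502 | 0.500 |
| Any mean sizes in $[1,R]$ | 0.797 | 0.541 | 0.282 | 0.164 |

For star-shaped networks under the min policy, the worst-case threshold lies between $1/(3\sqrt6)\approx0.136$, obtained with $k=3$, and $6-4\sqrt2\approx0.343$.

Instability does not require a large network. For $n=L=2$ and $\rho_0=4/5$, the values $b_1=1$ and $b_2=1/5$ satisfy (11)–(12), with $T_1=1$ and $T_2=1/2$. So for each $\rho>4/5$, the star with two branches and two suitable document classes is unstable under the min policy.

**Remark 1.** The loss of capacity can be avoided by a policy that knows the mean sizes. Put
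$$
w_\ell=\frac1{C_\ell}\sum_{r\ni\ell}\sigma_rx_r,\qquad \zeta_r=\frac{\sigma_r}{\max_{\ell\in r}w_\ell}.
$$
This weighted min policy satisfies the capacity constraints. For $\Phi=\sum_\ell w_\ell^{k+1}/(k+1)$, Hölder's inequality gives
$$
D\Phi\le\rho\sum_\ell w_\ell^k-\frac{\sum_\ell w_\ell^{k+1}}{\max_\ell w_\ell}\le(\rho-N^{-1/k})\sum_\ell w_\ell^k .
$$
By Lemma 1 with $k$ large, every network is then stable at every load $\rho<1$.

**Remark 2.** The effect remains visible when the modulation is regenerative. Take one of the unstable examples above, with $\rho\le1$, and form independent cycles. Each cycle runs the destabilizing traffic for an independent random time $\tau$, with $\mathbb E\tau<\infty$ and $\mathbb E\tau^2=\infty$, and then stays silent for a time $(N+1)\tau$.

Work is offered at mean rate at most $N$, and a nonempty network serves it at rate at least one. The workload at the beginnings of cycles is therefore dominated by a reflected random walk with negative drift, so a positive fraction of the cycles start empty. Each such cycle contributes an independent copy of $\int_0^\tau|x(t)|\,dt$, which has infinite mean. The time average of $|x(t)|$ thus tends to infinity almost surely.

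## VI. Conclusions

We have examined how far the ergodicity condition of [1] extends when only the instantaneous link loads are controlled. For a finite set of exponential size distributions, the worst-case threshold is the reciprocal of the area under the upper envelope of their densities. It is the same for the min policy and for max-min fairness, so the conservative approximation of [1] loses nothing by this criterion. With unrestricted mean sizes and routes of at most $L$ links, the worst-case threshold is of order $1/\ln L$ for both policies, with asymptotic constant $1/e$ for the min policy.

Two gaps remain. For max-min fairness, we have located the asymptotic constant only between $1/e$ and $1$. For fixed $L$, and in particular for the star-shaped network, the exact threshold is open. The examples also rely on carefully timed traffic and, in Section IV, on widely separated mean sizes. It would be useful to know which restrictions on the variation of demand restore the condition $\rho<1$.

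## References

[1] G. Fayolle, A. de La Fortelle, J.-M. Lasgouttes, L. Massoulié and J. Roberts, "Best-effort networks: modeling and performance analysis via large networks asymptotics," *Proc. IEEE INFOCOM*, 2001; arXiv:1207.3650.

[2] L. Massoulié and J. W. Roberts, "Bandwidth sharing and admission control for elastic traffic," *Telecommunication Systems*, vol. 15, 2000.

[3] G. de Veciana, T.-J. Lee and T. Konstantopoulos, "Stability and performance analysis of networks supporting elastic services," *IEEE/ACM Trans. Networking*, vol. 9, 2001.

[4] T. Bonald and L. Massoulié, "Impact of fairness on Internet performance," *Proc. ACM SIGMETRICS*, 2001.

[5] M. Bramson, "Network stability under max–min fair bandwidth sharing," *Ann. Appl. Probab.*, vol. 20, 2010.

[6] H.-Q. Ye, J. Ou and X.-M. Yuan, "Stability of data networks: stationary and bursty models," *Operations Research*, vol. 53, 2005.

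[7] G. Fayolle and J.-M. Lasgouttes, "A nonlinear integral operator encountered in the bandwidth sharing of a star-shaped network," arXiv:1207.3642.

[8] F. Delcoigne and A. de La Fortelle, "Large deviations problems for star networks: the min policy," *Ann. Appl. Probab.*, vol. 14, 2004.

[9] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan and D. P. Williamson, "Adversarial queuing theory," *J. ACM*, vol. 48, 2001.

[10] M. Andrews and L. Zhang, "The effects of temporary sessions on network performance," *SIAM J. Comput.*, vol. 33, 2004.

[11] R. Motwani, S. Phillips and E. Torng, "Nonclairvoyant scheduling," *Theoret. Comput. Sci.*, vol. 130, 1994.

[12] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, 2000.

[13] J. Edmonds, "On the competitiveness of AIMD-TCP within a general network," *Theoret. Comput. Sci.*, 2012.

[14] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*, Oxford University Press, 1991.
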